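\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bx}{\mathbf{x}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cG}{\mathcal{G}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\sT}{{\rm T}}
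\newcommand{\alg}{\mathrm{alg}}\newcommand{\IT}{\mathrm{IT}}\newcommand{\oP}{o_{\mathbb{P}}}

\begin{document}
\title{Rank-one nonsymmetric matrix decomposition with black-box priors: the hard phase requires exponentially many queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a rank-one nonsymmetric matrix in Gaussian noise when its two factors have general high-dimensional priors that are accessible only through a denoising oracle. We determine the smallest error that subexponentially many queries can guarantee, given the denoising curves of the priors. It corresponds to the first stable fixed point of state evolution. This error is attainable for all priors with these curves. Conversely, for every pair of curves there are priors for which any improvement takes exponentially many queries, even with unlimited computation, whereas the Bayes error for the same priors corresponds to the global minimum of the replica potential. When one factor has the spherical curve and the oracle is an exponentially accurate denoiser, the exponent is at least the height of the barrier of the potential. No complexity assumption is used. The lower bounds come from writing every curve as an envelope of spherical ones.
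\end{abstract}

\section{Introduction}
Recovering two vectors $\bU$ and $\bV$ from a noisy observation of $\bU\bV^{\sT}$ is a basic model for principal component analysis and clustering. For vectors with independent and identically distributed (i.i.d.) entries, the limiting mutual information is the smallest critical value of a potential function of two variables \cite{Miolane,BMM}. The critical points are the fixed points of the state evolution of Approximate Message Passing (AMP). The best one gives the minimum mean square error (MMSE), while AMP stops at the first stable one. The parameters for which the two differ form the \textit{hard phase}, where no efficient algorithm is expected to improve on AMP \cite{LKZ}. Rigorous support for this picture comes from restricted models of computation. These include first-order methods \cite{CMW}, local Markov chains \cite{BWZ} and, for the symmetric model, polynomials of constant degree \cite{MW} or, recently, of degree $o(n)$ \cite{FJSW}.

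Luneau, Macris and Barbier \cite{LMB} asked how much of this low-dimensional description survives when the entries are dependent, and they solved the case of uniform priors on spheres. The formula for the mutual information is now known for large classes of structured priors \cite{Aubin,LM,CMX}. The prior enters it only through its \textit{denoising curve}, which records how well the vector can be estimated in white Gaussian noise.

The algorithmic side of the question has a different character. A structured prior is rarely available as a formula. It is typically available as a denoiser, and denoising-based AMP \cite{MMB}, plug-and-play methods and diffusion-based samplers call that denoiser as a subroutine. \textit{What is the best error that such a method can guarantee, and can it be read from the potential?}

We show that the answer is the first stable fixed point, and that going further costs exponentially many calls. The algorithm may process the whole data matrix with unlimited time and memory. It may call the oracle adaptively, at any input and any noise level. Thus the hard phase becomes a theorem in the black-box model, with exactly the predicted boundary. We also give a meaning to the unstable critical points: when one factor has the spherical curve, the value of the potential there bounds the exponent of the number of calls from below.

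The spherical model of \cite{LMB} has no hard phase, but it drives the proof. The mutual information of any prior in Gaussian noise is the lower envelope of shifted copies of the spherical function $\frac12\ln(1+s)$. We realize this envelope by a random tree of nested Gaussian clouds. An algorithm that has not found the branch carrying the signal faces a spherical problem with side information, and the solution of that problem shows that it cannot aim a query at the branch.

The closest lower bounds that we know concern diffusion models. Gupta et al.\ \cite{Gupta} use one-way functions to construct a prior with an efficient score for which posterior sampling from linear measurements is intractable. Xun and Price \cite{XP}, followed by \cite{Settling}, hide random codebooks behind an approximate score to obtain query bounds, polynomial in the dimension, for sampling from the prior. We use hidden codebooks too, in order to locate an exact threshold for estimation. Our trees are superposition codes \cite{Cover}, or generalized random energy models \cite{Derrida}. Their piecewise Gaussian MMSE curves were computed in \cite{MGS,BS}. On the positive side, state evolution is known for nonseparable Lipschitz denoisers \cite{BMN}. We need, and prove, an achievability result with no Lipschitz assumption.

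Section~\ref{sec:results} states the results and Section~\ref{sec:proof} proves the main lower bound. Section~\ref{sec:conclusion} discusses its scope. The remaining proofs are in the appendices.

\section{Problem setting and main results}\label{sec:results}
Let $P_u$ and $P_v$ be probability measures on $\R^{n_u}$ and $\R^{n_v}$, where $n_u/n\to\alpha_u>0$ and $n_v/n\to\alpha_v>0$. They may be random, in which case they are independent. Given the priors, draw $\bU\sim P_u$ and $\bV\sim P_v$ independently and observe
\begin{equation}\label{eq:model}
\bY=\sqrt{\lambda/n}\;\bU\bV^{\sT}+\bZ\,,
\end{equation}
where $\lambda>0$ and $\bZ$ has i.i.d.\ $\cN(0,1)$ entries. Write $\Theta\triangleq(\lambda,\alpha_u,\alpha_v)$. The error of an estimate $\widehat\bX$ is
\[
\cE(\widehat\bX)\triangleq\|\widehat\bX-\bU\bV^{\sT}\|^2/(n_un_v)\,.
\]
Norms are Euclidean or Frobenius, $\varphi_\tau$ is the density of $\cN(0,\tau I)$, and $w$ stands for either label $u$ or $v$. Inequalities between pairs are coordinatewise. ``With high probability'' (w.h.p.) means with probability tending to one. Probabilities and expectations include the randomness of the priors.

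\subsection{Denoising curves and the potential}
For a prior $P$ on $\R^d$ and $\bX\sim P$, let $p_\tau\triangleq P*\varphi_\tau$ be the density of $\by=\bX+\sqrt\tau\,\bxi$, with $\bxi$ standard Gaussian. Let $\eta_\tau(\by)$ be the posterior mean of $\bX$. Let $\Gamma:[0,\infty)\to[0,1)$ be continuous. A sequence of priors \textit{has denoising curve $\Gamma$} if $\|\bX\|^2/d\to1$ in $L^1$ and, for every signal-to-noise ratio (SNR) $s=1/\tau>0$,
\begin{equation}\label{eq:curve}
\frac1d\ln\frac{\varphi_\tau(\by-\bX)}{p_\tau(\by)}\longrightarrow\psi(s)\triangleq\frac12\int_0^s\big(1-\Gamma(t)\big)\,dt\quad\text{in probability.}
\end{equation}
The normalized MMSE then tends to $1-\Gamma(s)$. Every nondegenerate i.i.d.\ prior with unit second moment has a denoising curve. The standard Gaussian and the uniform measure on the sphere of radius $\sqrt d$ share the \textit{spherical curve} $s/(1+s)$.

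\begin{lemma}\label{lem:envelope}
A continuous $\Gamma:[0,\infty)\to[0,1)$ is a denoising curve if, and only if, $1/r(s)\triangleq\frac1{1-\Gamma(s)}-s$ is nondecreasing. In that case, define
\[
R(t)\triangleq\psi(t)-\tfrac12\ln(1+tr(t))\,,\qquad J_t(s)\triangleq R(t)+\tfrac12\ln(1+sr(t))\,.
\]
Then, for $t_1\le t_2$ and $s\ge0$,
\begin{equation}\label{eq:dJ}
J_{t_2}(s)-J_{t_1}(s)=\frac12\int_{t_1}^{t_2}\Big[\frac{t}{1+tr(t)}-\frac{s}{1+sr(t)}\Big]\,|dr(t)|\,.
\end{equation}
In particular $R$ is nondecreasing, $R(0)=0$, and $\psi(s)=J_s(s)=\min_{t\ge0}J_t(s)$.
\end{lemma}

The proof is in Appendix~\ref{app:envelope}. Note that $0<r\le1$ and that $\Gamma$ is strictly increasing. From now on we fix two denoising curves $\Gamma_u,\Gamma_v$. Their \textit{potential} is
\begin{equation}\label{eq:potential}
i_\Theta(m_u,m_v)\triangleq\frac{\lambda\alpha_u\alpha_v}2(1-m_u)(1-m_v)+\alpha_u\psi_u(\lambda\alpha_vm_v)+\alpha_v\psi_v(\lambda\alpha_um_u)\,.
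\end{equation}
For two spherical curves this is the potential of \cite{LMB}. Its critical points, which we call \textit{fixed points}, solve
\[
m_u=\Gamma_u(\lambda\alpha_vm_v)\,,\qquad m_v=\Gamma_v(\lambda\alpha_um_u)\,.
\]
They form a compact, totally ordered set. With $T_\lambda(m)\triangleq\Gamma_u(\lambda\alpha_v\Gamma_v(\lambda\alpha_um))$, the \textit{first stable fixed point} is
\[
m_u^\alg\triangleq\inf\{m\ge0:T_\lambda(m)<m\}\,,\qquad m_v^\alg\triangleq\Gamma_v(\lambda\alpha_um_u^\alg)\,.
\]
It is nondecreasing in $\lambda$, hence continuous outside a countable set.

\subsection{The optimal error of black-box algorithms}
A \textit{black-box algorithm} knows $\Theta$, the curves and $\bY$. It may randomize and compute without restriction. It learns about the priors by sending adaptive queries $(\by,\tau)$, with $\tau>0$, to an oracle for $P_u$ or $P_v$. We consider two kinds of oracle.
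\begin{itemize}
\item The \textit{sampler} returns a fresh exact sample from the posterior $\varphi_\tau(\by-\bx)P(d\bx)/p_\tau(\by)$.
\item An \textit{accurate denoiser} returns $\widehat\eta_\tau(\by)$, where the function $\widehat\eta$ is drawn together with $P$, before the signal. For some $a>0$, all large $d$ and all $\tau$, it satisfies $\E\|(\widehat\eta_\tau-\eta_\tau)(\bX+\sqrt\tau\bxi)\|^2\le e^{-ad}$.
\end{itemize}
A lower bound has to use random priors, because a fixed prior could be built into the algorithm. The algorithm may know their law.

\begin{theorem}\label{thm:lower}
For any denoising curves $\Gamma_u,\Gamma_v$ there are random priors with these curves such that the following holds for every $\Theta$.
\begin{enumerate}
\item[(i)] The normalized mutual information $I(\bU,\bV;\bY\,|\,P_u,P_v)/n$ converges to the minimum of $i_\Theta$ over the fixed points. If the minimizer $m^\IT$ is unique, the expected error of $\E[\bU\bV^{\sT}|\bY,P_u,P_v]$ converges to $1-m_u^\IT m_v^\IT$.
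\item[(ii)] For every $\varepsilon>0$ there is $c>0$ such that every black-box algorithm making at most $e^{cn}$ queries to the samplers satisfies
\[
\cE(\widehat\bX)\ge1-m_u^\alg m_v^\alg-\varepsilon\qquad\text{w.h.p.}
\]
\end{enumerate}
\end{theorem}

Averaging $e^{cn/2}$ samples gives $\eta_\tau(\by)$, at \textit{any} input, up to $e^{-cn/4}$ times the posterior standard deviation. Part (ii) therefore also covers such a denoiser, with $c/2$ in place of $c$. The bound is attained.

\begin{theorem}\label{thm:upper}
Suppose that $m^\alg$ is continuous at $\lambda$, and let $\varepsilon,a>0$. There is a black-box algorithm making at most $e^{\varepsilon n}$ queries with the following property. For all priors with curves $\Gamma_u,\Gamma_v$, accessed through samplers or through accurate denoisers with exponent $a$,
\[
\cE(\widehat\bX)\le1-m_u^\alg m_v^\alg+\varepsilon\qquad\text{w.h.p.}
\]
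If $\lambda^2\alpha_u\alpha_v>1$, polynomially many queries and arithmetic operations suffice.
\end{theorem}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}. Letting $\varepsilon\to0$ slowly, we see that for all but countably many $\lambda$ the best error guaranteed by $e^{o(n)}$ queries to the samplers is exactly $1-m_u^\alg m_v^\alg$.

For an example with a gap, let $\Gamma_v$ be spherical and let $\Gamma_u$ be the curve of a sparse Rademacher prior of entropy $H$. If $\lambda^2\alpha_u\alpha_v<1$ then $T_\lambda'(0)<1$, so $m^\alg=(0,0)$. By \cite{Miolane} and the chain rule, the minimum in (i) is at most $\alpha_uH+\frac{\alpha_v}2\ln(1+\lambda\alpha_u)$. For a sufficiently sparse prior this is less than $i_\Theta(0,0)=\lambda\alpha_u\alpha_v/2$.

\subsection{The barrier of the potential}
The third result makes the exponent explicit when only one factor is structured.

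\begin{theorem}\label{thm:barrier}
Let $\bV$ be standard Gaussian and let $\Gamma_u$ be any denoising curve. Let $\bar m$ be a fixed point, let $m^\star$ be the largest minimizer of $i_\Theta$ among the fixed points $m\le\bar m$, and put
\[
\Delta\triangleq i_\Theta(\bar m)-i_\Theta(m^\star)\,.
\]
For every $\varepsilon\in(0,\Delta)$ there is a random prior $P_u$ with curve $\Gamma_u$, and an accurate denoiser for it, such that every black-box algorithm making at most $e^{n(\Delta-\varepsilon)}$ queries satisfies $\cE(\widehat\bX)\ge1-m_u^\star m_v^\star-\oP(1)$.
\end{theorem}

At a typical first-order transition, a single unstable fixed point $\bar m$ separates $m^\alg$ from $m^\IT$. Then $m^\star=m^\alg$ and $\Delta$ is the height of the barrier. The time $e^{n\Delta}$ that the Arrhenius heuristic associates with this barrier is thus a lower bound for all black-box algorithms. The proof is in Appendix~\ref{app:barrier}.

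\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}
We construct the priors and prove (ii). Part (i) is proved in Appendix~\ref{app:minimizers}.

\subsection{The spherical problem with side information}
For $r\in(0,1]$ let $\Gamma^r(s)\triangleq1-r/(1+sr)$. The function $r(\cdot)$ of Lemma~\ref{lem:envelope} is characterized by
\begin{equation}\label{eq:tangent}
\Gamma^{r(t)}(t)=\Gamma(t)\,.
\end{equation}
For a pair $r=(r_u,r_v)$, let $i_\Theta^r$ be the potential of the curves $\Gamma^{r_u},\Gamma^{r_v}$ and let $\mu=\mu(r)$ be its largest fixed point. Put
\[
s_u\triangleq\lambda\alpha_v\mu_v\,,\qquad s_v\triangleq\lambda\alpha_u\mu_u\,,\qquad g(r)\triangleq i_\Theta^r(\mu)\,.
\]
The value $g(1,1)$ is the limit found in \cite{LMB}. We work with Gaussian vectors, which have the same curve as spherical ones and can be split into independent increments.

\begin{proposition}\label{prop:reference}
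(a) The point $\mu$ is continuous in $(\lambda,r)$ and nonincreasing in $r$. It minimizes $i^r_\Theta$ among its fixed points, and the only other possible fixed point is $(0,0)$. If $\lambda\alpha_v\Gamma^{r_v}(t_v)<t_u$ and $\lambda\alpha_u\Gamma^{r_u}(t_u)<t_v$, then $s_u<t_u$ and $s_v<t_v$.

(b) The function $g$ is continuously differentiable in $(\lambda,r)$, with
\[
\frac{\partial g}{\partial r_w}=\frac{\alpha_w}2\,\frac{s_w}{1+s_wr_w}\,,\qquad\frac{\partial g}{\partial\lambda}=\frac{\alpha_u\alpha_v}2(1-\mu_u\mu_v)\,.
\]

(c) In \eqref{eq:model}, let $\bU=\bA^u+\sqrt{r_u}\bxi^u$ and $\bV=\bA^v+\sqrt{r_v}\bxi^v$, where $\bA^w\sim\cN(0,(1-r_w)I)$ and $\bxi^w\sim\cN(0,I)$ are all independent. Then $\iota\triangleq\ln\frac{p(\bY|\bU,\bV)}{p(\bY|\bA^u,\bA^v)}$ satisfies $\E\iota=ng(r)+o(n)$ and $\mathrm{Var}\,\iota=O(n)$, uniformly in $r$.
\end{proposition}

The proof is in Appendix~\ref{app:reference}. For $k=(k_u,k_v)\in[0,\infty)^2$, write $r(k)=(r_u(k_u),r_v(k_v))$, and write $\mu(k)$ and $s(k)$ for the values of $\mu$ and $s$ at $r(k)$. Define
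\[
\Phi(k)\triangleq\alpha_uR_u(k_u)+\alpha_vR_v(k_v)+g(r(k))\,.
\]
By \eqref{eq:dJ} at $s=0$ and Proposition~\ref{prop:reference}(b), increasing the coordinate $k_w$ changes $\Phi$ by
\begin{equation}\label{eq:dPhi}
d\Phi=\frac{\alpha_w}2\Big[\frac{k_w}{1+k_wr_w}-\frac{s_w(k)}{1+s_w(k)r_w}\Big]\,|dr_w(k_w)|\,.
\end{equation}
The bracket has the sign of $k_w-s_w(k)$.

\subsection{Tree priors}
Fix a curve and a dimension $d$. Let $L=\lceil\ln\ln d\rceil$ and call \textit{levels} the multiples of $2^{-L}$ in $[0,L]$. Their number $K$ is polylogarithmic in $d$, and each nonnegative dyadic number is eventually a level.

Take a rooted tree with $N_k\triangleq2^{\lceil dR(k)/\ln2\rceil}$ nodes at level $k$, in which all nodes of a level have equally many children. Attach a vector to each node. The root gets a $\cN(0,(1-r(0))I)$ vector. A child at level $l$ of a node at level $k$ gets the vector of its parent plus an independent $\cN(0,(r(k)-r(l))I)$ increment. Define
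\begin{equation}\label{eq:priors}
P^k\triangleq\frac1{N_k}\sum_{\ba\text{ at level }k}\cN(\ba,r(k)I)\,,\qquad P\triangleq\Big(1-\frac1d\Big)P^L+\frac1{dK}\sum_kP^k\,.
\end{equation}
The priors of Theorem~\ref{thm:lower} are the measures $P$ of two independent trees. The second term of $P$ will provide a lower bound on $p_\tau(\by)$ at every $\by$.

Up to an event of probability $1/d$, the signal is drawn from $P^L$, and we assume this in the rest of the section. Thus $\bX=\bA_L+\sqrt{r(L)}\,\bxi$, where $(\bA_k)_k$ are the vectors on the path to a uniformly chosen leaf. We call this path and its nodes \textit{planted}. Its increments are independent Gaussians, so that $\bX\sim\cN(\bA_k,r(k)I)$ given the path down to level $k$. Given the leaf, the planted path and $\bX$, all other increments keep their original independent laws.

For pairs of levels $t\le t'$, let $\cG(t,t')$ be the $\sigma$-field generated by the two trees down to levels $t'$ and by the identities of the planted nodes at levels $t$. For a pair $k$, write $N_k$ for the product of the two node counts.

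\begin{lemma}\label{lem:tree}
Let $\bO$ be the output of a channel, with a density, whose input is $(\bU,\bV)$ and the vectors of the planted paths. Let $q_k$ be the density of $\bO$ given these vectors down to levels $k$, and let $\cG=\cG(t,t')$. For $z\ge1$ and $t\le k\le t'$, each of the inequalities
\[
\frac1z\,\frac{N_t}{N_k}\,q_k(\bO)\le p(\bO|\cG)\le z\sum_{t\le l\le t'}\frac{N_t}{N_l}\,q_l(\bO)
\]
fails with probability at most $1/z$. The same holds with a single tree.
\end{lemma}
\begin{IEEEproof}
We will often use the following consequence of Markov's inequality. If $q$ is a probability density that is measurable with respect to a $\sigma$-field $\cF$, then
\begin{equation}\label{eq:LR}
\Prob\big(q(\bO)>z\,p(\bO|\cF)\big)\le1/z\,.
\end{equation}
Given $\cG$, the planted nodes at levels $k$ are uniform among $N_k/N_t$ pairs. Hence $p(\bO|\cG)\ge(N_t/N_k)\,p(\bO|\cG(k,t'))$, and \eqref{eq:LR} with $q=q_k$ gives the lower bound.

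Next, $p(\bO|\cG)$ is the average of $q_{t'}(\bO)$ over all pairs of paths that continue the planted ones from levels $t$ to levels $t'$. Condition on the planted paths and on $\bO$. A pair that leaves the planted paths after levels $l$ continues with independent increments, so its term has expectation $q_l(\bO)$. Such pairs form a fraction at most $N_t/N_l$ of the total. Markov's inequality gives the upper bound.
\end{IEEEproof}

For one tree and a query $(\by,\tau)$, put
\[
W_k\triangleq N_k^{-1}\varphi_{r(k)+\tau}(\by-\bA_k)\,.
\]
The averaging argument above also gives the following fact.

\smallskip\noindent
\textit{First-moment bound.} Consider the nodes at level $l$ whose last planted ancestor (possibly the node itself) is at level $k$. For fixed $(\by,\tau)$, their total contribution to $(P^l*\varphi_\tau)(\by)$ has expectation at most $W_k$ over the increments off the planted path.
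\smallskip

If $\by=\bX+\sqrt\tau\bxi$ with fresh noise $\bxi$, then $\|\by-\bA_k\|^2/(r(k)+\tau)$ is $\chi^2_d$. So, for $\kappa\in(0,1)$ and $d$ large, with probability at least $1-2Ke^{-\kappa^2d/8}$,
\begin{equation}\label{eq:typical}
\big|\ln W_k+\tfrac d2\ln(2\pi e\tau)+d\,J_k(1/\tau)\big|\le\kappa d\quad\text{for all levels }k\,.
\end{equation}
Apply Lemma~\ref{lem:tree} with $t=0$, $t'=L$ and $z=d$. The left-hand side of \eqref{eq:curve} for $P^L$ is then $\min_kJ_k(s)+\oP(1)=\psi(s)+\oP(1)$. Passing to $P$ changes $\ln p_\tau(\by)$ by $\oP(d)$, by \eqref{eq:priors} and \eqref{eq:LR}. Finally, $\bX$ is standard Gaussian after averaging over the tree. Hence \textit{both $P^L$ and $P$ have denoising curve $\Gamma$.}

\subsection{Estimation from the top of the trees}
Fix dyadic pairs $t\le t'$. Combine Lemma~\ref{lem:tree} for $\bO=\bY$ and $z=n$ with Proposition~\ref{prop:reference}(c). Chebyshev's inequality allows a union bound over the levels, and we get
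\begin{equation}\label{eq:density}
\frac1n\ln\frac{p(\bY|\bU,\bV)}{p(\bY|\cG(t,t'))}=\min_{t\le k\le t'}\Phi(k)-\sum_w\alpha_wR_w(t_w)+\oP(1)\,.
\end{equation}
The next lemma turns such limits into lower bounds on distances.

\begin{lemma}\label{lem:probe}
Let $\bS$ be a random vector, let $\bz_1,\dots,\bz_Q$ be $\cF$-measurable, and let $D=\min_i\|\bS-\bz_i\|$. Let $\bG=\bS+\bxi$, with $\bxi$ standard Gaussian and independent of $(\bS,\cF)$. With probability at least $1-2/n$,
\[
\ln\frac{\varphi_1(\bxi)}{p(\bG|\cF)}\le\frac{D^2}2+D\sqrt{2\ln n}+\ln(nQ)\,.
\]
\end{lemma}
\begin{IEEEproof}
Use \eqref{eq:LR} with $z=n$ and $q=Q^{-1}\sum_i\varphi_1(\cdot-\bz_i)$, and keep only the $\bz_i$ closest to $\bS$. The left-hand side is then at most $D^2/2+\bxi^{\sT}(\bS-\bz_i)+\ln(nQ)$. The middle term is conditionally $\cN(0,D^2)$.
\end{IEEEproof}

\begin{proposition}\label{prop:top}
If $\widehat\bX$ is a function of $\bY$, $\cG(t,t')$ and independent randomness, then
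\[
\cE(\widehat\bX)\ge1-\max\big\{\mu_u(k)\mu_v(k):k\text{ minimizes }\Phi\text{ on }[t,t']\big\}-\oP(1)\,.
\]
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{lem:probe} with $\bS=\sqrt{\delta/n}\,\bU\bV^{\sT}$, $Q=1$ and $\bz_1=\sqrt{\delta/n}\,\widehat\bX$, where $\cF$ is the information available to the estimator. A rotation turns $(\bY,\bG)$ into an observation \eqref{eq:model} at SNR $\lambda+\delta$ and independent noise. Using \eqref{eq:density} at $\lambda+\delta$ and at $\lambda$, we obtain
\[
\tfrac12\delta\alpha_u\alpha_v\,\cE(\widehat\bX)\ge\min_{[t,t']}\Phi_{\lambda+\delta}-\min_{[t,t']}\Phi_\lambda-\oP(1)\,.
\]
By the envelope theorem, the right derivative of $\min\Phi_\lambda$ is the smallest value of $\partial g/\partial\lambda$ over the minimizers. Divide by $\delta$ and let $\delta\to0$.
\end{IEEEproof}

\subsection{Choice of the levels}
Choose $m$ slightly above $m_u^\alg$ such that $T_\lambda(m)<m$ and $t_v\triangleq\lambda\alpha_um$ is dyadic. Then choose a dyadic $t_u$ slightly above $\lambda\alpha_v\Gamma_v(t_v)$. By continuity we can arrange that
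\[
\lambda\alpha_v\Gamma_v(t_v)<t_u\,,\qquad\lambda\alpha_u\Gamma_u(t_u)<t_v\,,\qquad\Gamma_u(t_u)\Gamma_v(t_v)\le m_u^\alg m_v^\alg+\varepsilon/2\,.
\]
By \eqref{eq:tangent} and Proposition~\ref{prop:reference}(a), we have $s_w(t)<t_w$, and hence $\mu_w(t)\le\Gamma_w(t_w)$.

If $r_w$ is constant on $[t_w,\infty)$, the tree on side $w$ has no branching and no increments below level $t_w$. We then set $t'_w=t_w$. Otherwise we call the side \textit{active} and choose a dyadic $t'_w>t_w$ with $r_w(t'_w)$ slightly smaller than $r_w(t_w)$. If these decrements are small enough, $k_w-s_w(k)$ is bounded below by a positive constant on $[t,t']$. Then \eqref{eq:dPhi} gives, for some $c_0>0$,
\begin{equation}\label{eq:corner}
\Phi(k)\ge\Phi(t)+c_0\|r(k)-r(t)\|\qquad(t\le k\le t')\,.
\end{equation}

On an active side, the \textit{hidden subtree} consists of the planted node at level $t'_w$ and its descendants. Form the \textit{resampled trees} by drawing new independent increments inside the hidden subtrees, while keeping $\bU,\bV,\bY$ unchanged. The notation $\bA_k$ continues to refer to the original path.

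The increments of the resampled trees below levels $t'$ are independent of $\cG(t,t')$, the planted paths and $(\bU,\bV,\bY)$. Consider the \textit{resampled run} of the algorithm, which has input $\bY$ and uses the samplers of the resampled trees. It is measurable with respect to a $\sigma$-field $\cF$ generated by $\bY$, $\cG(t,t')$ and independent randomness. By Proposition~\ref{prop:top} and \eqref{eq:corner}, its error is w.h.p.\ at least $1-m_u^\alg m_v^\alg-\varepsilon$. It remains to couple it with the true run.

\subsection{Queries stay away from the planted path}
Consider an active side, say $u$. In this subsection and the next, $d=n_u$, and $r(\cdot)$, $J$, $\bA$, $W$ refer to this side. Let $\sigma\triangleq s_u(t)<t_u$. By \eqref{eq:dJ},
\begin{equation}\label{eq:gamma}
J_j(\sigma)-J_{t_u}(\sigma)\ge\gamma\triangleq J_{t'_u}(\sigma)-J_{t_u}(\sigma)>0\qquad(j\ge t'_u)\,.
\end{equation}
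For a level $j\ge t_u'$ and a query $(\by,\tau)$, define
\[
b_j\triangleq r(t_u)-r(j)\,,\qquad D_j\triangleq b_j\,\frac{1+\sigma r(j)}{1+\sigma r(t_u)}\,,\qquad\bz_j\triangleq\bA_{t_u}+\frac{b_j}{r(t_u)+\tau}(\by-\bA_{t_u})\,.
\]
The numbers $D_j$ are bounded away from zero. Call the query \textit{safe} if $\|\bA_j-\bz_j\|^2\ge e^{-\gamma}D_jd$ for all $j\ge t'_u$. Queries on an inactive side are always called safe.

\begin{proposition}\label{prop:safe}
If $c$ is small enough, then w.h.p.\ all queries of the resampled run are safe.
\end{proposition}
\begin{IEEEproof}
Fix $j$ and $\delta>0$, and let $\bG=\sqrt\delta\,\bA_j+\bxi$. For $t\le k\le t'$ put $b=r(k_u)-r(j)\in[0,1]$. Given the path down to level $k_u$, the vector $\bG$ has covariance $(1+\delta b)I$. Given $\bG$ as well, $\bU$ is Gaussian with covariance $r'I$, where $r'=r(k_u)-\delta b^2/(1+\delta b)$. Proposition~\ref{prop:reference}(c) therefore applies with $r'$ in place of $r_u$.

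Use Lemma~\ref{lem:tree} for $\bO=(\bY,\bG)$ and subtract \eqref{eq:density}. Simultaneously for all $j$,
\[
\frac1n\ln\frac{\varphi_1(\bxi)}{p(\bG|\cF)}=\min_{[t,t']}\Phi^{\delta,j}-\Phi(t)+\oP(1)\,,
\]
where
\begin{align*}
\Phi^{\delta,j}(k)&\triangleq\Phi(k)+\frac{\alpha_u}2\ln(1+\delta b)+g\big(r',r_v(k_v)\big)-g\big(r(k_u),r_v(k_v)\big)\\
&=\Phi(k)+\frac{\alpha_u\delta}2\Big(b-\frac{b^2s_u(k)}{1+s_u(k)r(k_u)}\Big)+o(\delta)\,,
\end{align*}
uniformly in $j$ and $k$. By \eqref{eq:corner}, the variances $r_w(k_w)$ at a minimizer of $\Phi^{\delta,j}$ are within $O(\delta)$ of $r_w(t_w)$. At $k=t$ the last parenthesis equals $D_j$. Hence, for a small fixed $\delta$,
\[
\min_{[t,t']}\Phi^{\delta,j}-\Phi(t)\ge\tfrac12\alpha_u\delta\,e^{-\gamma/2}D_j\quad\text{for all }j\,.
\]
The vectors $\bz_j$ attached to the at most $e^{cn}$ queries are $\cF$-measurable. Lemma~\ref{lem:probe} with $\bS=\sqrt\delta\bA_j$ shows that all of them satisfy
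\[
\|\bA_j-\bz_j\|^2/d\ge e^{-\gamma/2}D_j-2c/(\alpha_u\delta)-\oP(1)\,,
\]
simultaneously in $j$. For small $c$ the right-hand side exceeds $e^{-\gamma}D_j$ w.h.p.
\end{IEEEproof}

\subsection{Coupling with the true run}
Bayes' rule for Gaussian densities gives, for some variance $\omega>0$,
\[
\frac{\varphi_{r(j)+\tau}(\by-\bA_j)}{\varphi_{r(t_u)+\tau}(\by-\bA_{t_u})}=\frac{\varphi_\omega(\bA_j-\bz_j)}{\varphi_{b_j}(\bA_j-\bA_{t_u})}\,.
\]
For every $\omega$, the numerator on the right is at most $(2\pi e\|\bA_j-\bz_j\|^2/d)^{-d/2}$. On a high-probability event $\Omega$ that depends only on the planted paths, the denominator is at least $(2\pi eb_j)^{-d/2}e^{-\gamma d/4}$ for all $j$. So on $\Omega$, by \eqref{eq:gamma}, every safe query satisfies
\begin{equation}\label{eq:ratio}
\frac{W_j}{W_{t_u}}\le2\exp\Big\{-d\Big[J_j(\sigma)-J_{t_u}(\sigma)-\frac{3\gamma}4\Big]\Big\}\le2e^{-\gamma d/4}\qquad(j\ge t'_u)\,.
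\end{equation}

The sampler selects a node with probability proportional to its contribution to $p_\tau(\by)$, and then samples from the posterior of that Gaussian component. Introduce a third run, the \textit{pruned run}, in which the nodes of the hidden subtrees are deleted from the mixtures \eqref{eq:priors}.

At a given query, let $\pi$ and $\tilde\pi$ be the probabilities that the true and the resampled sampler select a node of the hidden subtree. Conditionally on not doing so, each behaves as the pruned sampler. We can therefore generate the pruned run first. Each of the other two runs follows it, except that at each query it departs with probability $\pi$ or $\tilde\pi$.

The queries of the pruned run are independent of the resampled increments and of the off-path increments in the hidden subtrees, even given the planted paths. By \eqref{eq:priors}, the planted node at level $t_u$ contributes at least $W_{t_u}/(dK)$ to $p_\tau(\by)$. The first-moment bound and \eqref{eq:ratio} show that, on $\Omega$ and at a safe query, the conditional expectation of $\pi+\tilde\pi$ is at most
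\[
2dK\sum_{j\ge t'_u}W_j/W_{t_u}\le4dK^2e^{-\gamma d/4}\,.
\]
For small $c$, a union bound shows that w.h.p.\ no departure occurs at a safe query, on either side. On this event, the first unsafe query of the pruned run would also be a query of the resampled run. Proposition~\ref{prop:safe} says that w.h.p.\ there is none. The three runs thus coincide w.h.p., which proves (ii). \hfill\IEEEQEDclosed

\section{Conclusion}\label{sec:conclusion}
Three kinds of critical points of \eqref{eq:potential} now have an operational meaning for the same family of dependent priors. The best fixed point gives the MMSE. The first stable one gives the optimal black-box error. When one factor has the spherical curve, an unstable one bounds the cost of crossing to the next. In particular, no method that calls the sampler subexponentially often can have a guarantee, in terms of the denoising curves, that is better than state evolution.

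The lower bounds are worst-case over priors with given curves. They apply to the curve of every i.i.d.\ prior, but they do not prove hardness for that prior itself, whose product structure an algorithm could exploit. They also do not cover a denoiser evaluated with infinite precision. Finally, we have not shown that the exponent $\Delta$ of Theorem~\ref{thm:barrier} is attained.

The channel \eqref{eq:model} enters the lower bounds mainly through Proposition~\ref{prop:reference}. This suggests a use for exact solutions of other spherical models, such as tensors or generalized linear measurements: each should lead to a black-box lower bound for all denoising curves.

\appendices
\section{Proof of Lemma~\ref{lem:envelope}}\label{app:envelope}
Suppose that a sequence of priors has curve $\Gamma$. By Jensen's inequality, the left-hand side of \eqref{eq:curve} is at most $\int\|\by-\bx\|^2P(d\bx)/(2\tau d)$, which is uniformly integrable. By \eqref{eq:LR}, its negative part has expectation at most $1/d$. So the normalized mutual information converges to $\psi$.

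The mutual information is concave in $s$, with derivative half the normalized MMSE $M_d(s)$ \cite{GSV}. Hence $M_d\to1-\Gamma$ on $(0,\infty)$. If $\mathbf C$ is the posterior covariance matrix, then $M_d'=-\E\,\mathrm{tr}(\mathbf C^2)/d$ \cite{PP}, and this is at most $-M_d^2$. Thus $1/M_d(s)-s$ is nondecreasing, which is a form of the single-crossing property of \cite{GWSV}. The same holds in the limit.

Conversely, suppose that $1/r$ is nondecreasing. Then $r$ is continuous and nonincreasing with values in $(0,1]$, and $2\psi'(t)=r(t)/(1+tr(t))$. The chain rule for continuous monotone functions gives $dR=-\frac t{2(1+tr)}\,dr$, and \eqref{eq:dJ} follows. The integrand in \eqref{eq:dJ} has the sign of $t-s$, which yields the last assertions of the lemma. The construction \eqref{eq:priors} uses only these facts and produces priors with curve $\Gamma$. \hfill\IEEEQEDclosed

\section{Proof of Proposition~\ref{prop:reference}}\label{app:reference}
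We use \cite[Theorem 1 and Corollary 1]{Miolane}, which in our notation reads as follows. If $\bU$ and $\bV$ have nondegenerate i.i.d.\ entries with unit second moments, then $I(\bU,\bV;\bY)/n$ converges to the minimum of \eqref{eq:potential} over the fixed points. Let $g_0(r)$ be this limit for entries $\cN(\sqrt{1-r_w},r_w)$, whose curves are $\Gamma^{r_w}$.

We first prove (c) with $g_0$ in place of $g$. Let $\theta=\sqrt{\lambda/n}$. Then $\iota=-\ln\E'e^H$, where $\E'$ averages over a copy $(\bU',\bV')$ of $(\bU,\bV)$ with the same $\bA^u,\bA^v$, and
\[
H=\theta\,\mathrm{tr}\big[\bZ^{\sT}(\bU'\bV'^{\sT}-\bU\bV^{\sT})\big]-\tfrac{\theta^2}2\|\bU'\bV'^{\sT}-\bU\bV^{\sT}\|^2\,.
\]
Put $S=\|\bU\|+\|\bV\|+\|\bU'\|+\|\bV'\|$. The gradient of $H$ in $(\bU,\bV,\bU',\bV',\bZ)$ has norm at most $C(\theta\|\bZ\|_{\rm op}S+\theta S^2+\theta^2S^3)$. Derivatives of $-\iota$ are posterior averages of derivatives of $H$. By the Nishimori identity, a posterior sample $(\bU',\bV')$ has the same law as $(\bU,\bV)$. The squared gradient therefore has mean $O(n)$, and the Gaussian Poincar\'e inequality gives $\mathrm{Var}\,\iota=O(n)$.

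By rotation invariance, $\E[\iota|\bA^u,\bA^v]$ is the mutual information for i.i.d.\ entries $\cN(a_w,r_w)$, where $a_w=\|\bA^w\|/\sqrt{n_w}$. The same gradient bound shows that this mutual information, divided by $n$, is locally Lipschitz in $(a_w,\sqrt{r_w},\sqrt\lambda)$. The Lipschitz constant is independent of $n$ and grows polynomially in $(a_u,a_v)$. Since $a_w\to\sqrt{1-r_w}$ in every $L^p$, uniformly in $r_w$, we get $\E\iota/n\to g_0(r)$. By equicontinuity, the convergence is uniform and $g_0$ is continuous.

For (a), the map $T_\lambda$ built from $\Gamma^{r_u},\Gamma^{r_v}$ is increasing and strictly concave, and it decreases with $r$. It is positive at $0$ unless $r=(1,1)$. Thus $T_\lambda(m)/m$ is strictly decreasing, and $T_\lambda(m)<m$ exactly when $m>\mu_u$. This gives the description of the fixed points and the continuity and monotonicity of $\mu$. Under the hypothesis on $t$, the point $m=t_v/(\lambda\alpha_u)$ satisfies $T_\lambda(m)\le\Gamma^{r_u}(t_u)<m$. Hence $s_v<t_v$, and $s_u=\lambda\alpha_v\Gamma^{r_v}(s_v)<t_u$. For $r\ne(1,1)$ the fixed point is unique, so $g=g_0$. By continuity this also holds at $(1,1)$, which completes (a) and (c).

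For (b), if $r\ne(1,1)$ then $T_\lambda'(\mu_u)<1$ and $\mu$ is smooth. As $\mu$ is a critical point, only the explicit dependence of $i_\Theta^r$ on $(\lambda,r)$ has to be differentiated. This gives the stated formulas, which extend to $r=(1,1)$ by continuity. \hfill\IEEEQEDclosed

\section{Minimizers of $\Phi$ and proof of Theorem~\ref{thm:lower}(i)}\label{app:minimizers}
For a fixed point $m$ of $i_\Theta$, write $t(m)\triangleq(\lambda\alpha_vm_v,\lambda\alpha_um_u)$.

\begin{lemma}\label{lem:min}
If $m\ne(0,0)$ is a fixed point, then $s(t(m))=t(m)$ and $\Phi(t(m))=i_\Theta(m)$. If $s(\bar t)\le\bar t$, then
\[
\min_{[0,\bar t]}\Phi=\min\{i_\Theta(m):m\text{ fixed point},\ t(m)\le\bar t\,\}\,,
\]
and $\mu(k)$ attains the minimum on the right whenever $k$ attains the minimum on the left.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:tangent}, a fixed point $m$ is also a fixed point of $i_\Theta^r$ for $r=r(t(m))$. Since $J_t(t)=\psi(t)$, Proposition~\ref{prop:reference}(a) gives $\Phi(t(m))\le i_\Theta(m)$. If $m\ne(0,0)$ then $m=\mu(t(m))$ and equality holds.

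Let $k$ minimize $\Phi$ on $[0,\bar t]$. By monotonicity, $s(k)\le s(\bar t)\le\bar t$. Suppose that $r_w(k_w)\ne r_w(s_w(k))$, and move $k_w$ towards $s_w(k)$. As long as $r_w$ is constant, neither $s$ nor $\Phi$ changes. This stretch ends strictly before $s_w(k)$ is reached. Moving slightly further decreases $\Phi$ strictly, by \eqref{eq:dPhi}, which is a contradiction.

So $r_w(k_w)=r_w(s_w(k))$ for both $w$. By \eqref{eq:tangent}, $\mu(k)$ is a fixed point of $i_\Theta$. By \eqref{eq:dJ}, $J_{k_w}(s_w(k))=\psi_w(s_w(k))$ on each side, so $\Phi(k)=i_\Theta(\mu(k))$.
\end{IEEEproof}

Every large $\bar t$ satisfies $s(\bar t)\le\bar t$. Hence the global minimum $\Phi_*$ of $\Phi$ equals the minimum of $i_\Theta$ over all fixed points.

Consider first the priors $P^L$. Revealing the planted nodes at fixed dyadic levels $k$ bounds the mutual information above by $\ln N_k+ng(r(k))+o(n)=n\Phi(k)+o(n)$. Conversely, apply Lemma~\ref{lem:tree} to the whole trees. With Proposition~\ref{prop:reference}(c), it shows that the information density is at least
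\[
\min_k\big[\ln N_k+ng(r(k))\big]-\oP(n)\ge n\Phi_*-\oP(n)\,.
\]
Its negative part has bounded expectation, so the mutual information is $n\Phi_*+o(n)$.

For the priors $P$, condition on which of the two terms of \eqref{eq:priors} generated each factor. This changes the mutual information by at most $\ln4$. The exceptional cases have probability $O(1/n)$ and mutual information $O(n)$. The limit is therefore unchanged.

If $m^\IT$ is unique, every minimizer of $\Phi$ has $\mu=m^\IT$. The envelope theorem then gives $d\Phi_*/d\lambda=\frac{\alpha_u\alpha_v}2(1-m_u^\IT m_v^\IT)$. The mutual information is concave in $\lambda$, so its derivative converges as well. The I-MMSE relation \cite{GSV} concludes the proof. \hfill\IEEEQEDclosed

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}
Take $P_u=P^L$ and $d=n_u$. Since $r_v\equiv1$, the second tree is trivial, and we regard $\Phi$ as a function of $k_u$ alone. Let $\bar t=\lambda\alpha_v\bar m_v$. As $\Delta>0$, we have $\bar m\ne(0,0)$. Lemma~\ref{lem:min} gives $\Phi(\bar t)=i_\Theta(\bar m)$ and $\min_{[0,\bar t]}\Phi=i_\Theta(m^\star)$.

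In particular $r$ is not constant on $[0,\bar t]$. Choose dyadic numbers $t^-<t^\circ<t^+$ just below the first point at which $r$ equals $r(\bar t)$, such that
\begin{equation}\label{eq:levels}
r(t^-)>r(t^\circ)>r(t^+)\qquad\text{and}\qquad\Phi\ge i_\Theta(\bar m)-\varepsilon/2\ \text{ on }[t^-,\bar t\,]\,.
\end{equation}
Then $\Phi$ has the same minimizers on $[0,t^+]$ as on $[0,\bar t]$. Let $\cG^+=\cG(0,t^+)$, which is generated by the tree down to level $t^+$. The resampled tree is now obtained by redrawing the increments below the planted node at level $t^+$.

\subsection{The denoiser}
Let $\Pi$ be the projection onto the ball of radius $d$, and let $s=1/\tau$.
\begin{itemize}
\item If $s\le t^\circ$, let $\widehat\eta_\tau$ be the posterior mean for the prior $P^{t^+}$.
\item If $s>t^\circ$, find the node at level $t^\circ$ closest to $\by$, and let $\widehat\nu(\by)$ be its ancestor at level $t^-$. Let $\widehat\eta_\tau(\by)$ be the image under $\Pi$ of the posterior mean conditioned on the planted path passing through $\widehat\nu(\by)$.
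\end{itemize}

We check that this denoiser is accurate. By \eqref{eq:dJ} and \eqref{eq:levels}, there is $\gamma\in(0,1)$ such that $J_k(s)-J_{t^\circ}(s)\ge\gamma$ in each of the two cases
\[
s\ge t^\circ,\ k\le t^-\qquad\text{and}\qquad s\le t^\circ,\ k\ge t^+\,.
\]
Let $\by=\bX+\sqrt\tau\bxi$ and use \eqref{eq:typical} with $\kappa=\gamma/4$. Outside an event of exponentially small probability, uniformly in $\tau$, we have in both cases
\begin{equation}\label{eq:Wsmall}
W_k\le e^{-\gamma d/2}\,W_{t^\circ}\,.
\end{equation}

Suppose that $s>t^\circ$, and let $\nu$ be the planted node at level $t^-$. If $\widehat\nu\ne\nu$, some node at level $t^\circ$ whose last planted ancestor is at a level $k<t^-$ contributes at least $W_{t^\circ}$ to $(P^{t^\circ}*\varphi_\tau)(\by)$. By the first-moment bound, this has conditional probability at most $\sum_{k<t^-}W_k/W_{t^\circ}$. So $\Prob(\widehat\nu\ne\nu)$ is exponentially small.

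Put $\eta^*=\E[\bX|\by,P_u,\nu]$. Jensen's inequality gives $\E\|\widehat\eta_\tau-\eta_\tau\|^2\le\E\|\widehat\eta_\tau-\eta^*\|^2$. The last difference vanishes unless $\widehat\nu\ne\nu$ or $\|\eta^*\|>d$, and its norm is at most $d+\|\eta^*\|$. Since $\eta^*$ is a conditional expectation of a standard Gaussian vector, $\E e^{\|\eta^*\|^2/4}\le2^{d/2}$. The Cauchy--Schwarz inequality now gives an exponentially small bound.

Suppose that $s\le t^\circ$, so that $\widehat\eta_\tau=\E[\bX|\by,\cG^+]$. We use a variant of soft covering \cite{HV}. Let $\bx'$ and $\tilde\bx$ be posterior samples at $\by$ for the true and the resampled tree. The two unnormalized posteriors differ only below the planted node at level $t^+$. Let $B$ and $\tilde B$ be the masses of these parts. The samples can be coupled so that they differ with conditional probability at most $(B+\tilde B)/p_\tau(\by)$.

The first-moment bound shows that $B+\tilde B$ has conditional expectation at most $2\sum_{k\ge t^+}W_k$. Lemma~\ref{lem:tree} gives $p_\tau(\by)\ge e^{-\gamma d/4}W_{t^\circ}$ except with probability $e^{-\gamma d/4}$. Together with \eqref{eq:Wsmall} and the fact that $\bx'$ is marginally standard Gaussian, this shows that $\Prob(\bx'\ne\Pi\tilde\bx)$ is exponentially small. Given $(\by,\cG^+)$, the vector $\tilde\bx$ is independent of $\bX$. Therefore
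\[
\E\|\eta_\tau-\widehat\eta_\tau\|^2=\E\big[(\bX-\widehat\eta_\tau)^{\sT}\bx'\big]=\E\big[(\bX-\widehat\eta_\tau)^{\sT}(\bx'-\Pi\tilde\bx)\big]\,,
\]
which is exponentially small by the Cauchy--Schwarz inequality.

\subsection{The number of queries}
Run the algorithm on $\bY$ with the denoiser of the resampled tree. This run depends only on $\bY$, $\cG^+$ and independent randomness. By Proposition~\ref{prop:top} and Lemma~\ref{lem:min}, its error is at least $1-m_u^\star m_v^\star-\oP(1)$. It coincides with the true run unless one of its queries has $s>t^\circ$ and $\widehat\nu(\by)=\nu$.

By Bayes' rule and \eqref{eq:density}, the posterior probability of the planted node $\nu$ given $(\bY,\cG^+)$ is
\[
\frac{p(\bY|\cG(t^-,t^+))}{N_{t^-}\,p(\bY|\cG^+)}=\exp\Big\{-n\Big[\min_{[t^-,t^+]}\Phi-\min_{[0,t^+]}\Phi\Big]+\oP(n)\Big\}\,.
\]
By \eqref{eq:levels}, this is w.h.p.\ at most $e^{-n(\Delta-3\varepsilon/4)}$. Among the at most $e^{n(\Delta-\varepsilon)}$ nodes $\widehat\nu$ reached by the run, those whose posterior probability is that small have total posterior mass at most $e^{-n\varepsilon/4}$. So w.h.p.\ the run does not reach $\nu$. \hfill\IEEEQEDclosed

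\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The algorithm can only produce inputs that are close to Gaussian observations, and $\eta_\tau$ need not be uniformly Lipschitz. We first show that averaging over a little added noise makes any denoiser stable.

\subsection{Stable denoising}
\begin{lemma}\label{lem:stable}
Fix a curve $\Gamma$, $s=1/\tau>0$ and $\varepsilon,a>0$. There are $\delta,c>0$ and a randomized procedure $\mathsf D$, making $d$ queries, such that the following holds for all priors with curve $\Gamma$ and either kind of oracle. There is a set $\mathcal Z\subset\R^d$, determined by $\bX$, the prior and the oracle, whose standard Gaussian measure is w.h.p.\ at least $1-e^{-cd}$. Uniformly over $\bz\in\mathcal Z$ and $\|\by'-\bX-\sqrt\tau\bz\|\le\delta\sqrt d$,
\[
\|\mathsf D(\by')-\bX\|^2\le(1-\Gamma(s)+\varepsilon)\,d
\]
with probability $1-o(1)$ over the randomness of $\mathsf D$.
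\end{lemma}
\begin{IEEEproof}
Let $\beta\in(0,1)$ and $\tau'=\tau+\beta$. The procedure averages the answers to the queries $(\by'+\sqrt\beta\bxi_i,\tau')$, for $d$ independent standard Gaussians $\bxi_i$. Define $\phi(\by)\triangleq\E_{\bxi'}\ln p_{\tau'}(\by+\sqrt\beta\bxi')$. By Tweedie's formula, each answer of an exact oracle has mean $\by'+\tau'\nabla\phi(\by')$.

We record three facts. First, the posterior reweights $P$ by a decreasing function of $\|\by-\bx\|^2$. So the posterior mean of $\|\by-\bx\|^2$ is at most its prior mean. W.h.p.\ $\int\|\bx\|^2P(d\bx)\le2d$, and this bound is then at most $(\|\by\|+\sqrt{2d})^2$ for all $\by$. As in \cite{PW}, it follows that $\ln p_{\tau'}$, $\ln p_{\tau'+\beta}$ and $\phi$ have gradients of norm at most $C(\|\by\|+\sqrt d)$, with $C=C(\tau)$.

Second, $\nabla^2\phi\succeq-I/\tau'$, because $\ln p_{\tau'}(\by)+\|\by\|^2/(2\tau')$ is convex.

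Third, let $h(\rho)\triangleq\psi(1/\rho)+\frac12\ln(2\pi e\rho)$. By \eqref{eq:curve} and \eqref{eq:LR},
\begin{equation}\label{eq:entropy}
d^{-1}\ln p_{\rho'}(\bX+\sqrt\rho\,\bxi)\le-h(\rho)+\oP(1)\,,\quad\text{with equality if }\rho'=\rho\,.
\end{equation}

By the gradient bound and the Gaussian Poincar\'e inequality, $\ln p_{\tau'}(\by+\sqrt\beta\bxi')=\phi(\by)+\oP(d)$ when $\|\by\|=O(\sqrt d)$ and $\bxi'$ is fresh. So for $\by=\bX+\sqrt\tau\bxi$, \eqref{eq:entropy} gives
\begin{gather*}
\phi(\by)=-d\,h(\tau')+\oP(d)\,,\qquad\ln p_{\tau'+\beta}(\by)\le-d\,h(\tau)+\oP(d)\,,\\
\phi(\by+\beta\sqrt\tau\bxi)\le-d\,h\big((1+\beta)^2\tau+\beta\big)+\oP(d)\,.
\end{gather*}
With an additional error $C\delta d$, these hold simultaneously with $\by$ replaced by any $\by'$ such that $\|\by'-\by\|\le2\delta\sqrt d$.

Put $\bg=\nabla\phi(\by')$ and $F=2h'(\tau)$. A Gaussian change of measure, Jensen's inequality and the Hessian bound give, for every vector $\be$,
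\[
\ln p_{\tau'+\beta}(\by')\ge\phi(\by'+\be)-\frac{\|\be\|^2}{2\beta}\ge\phi(\by')+\be^{\sT}\bg-\frac{\|\be\|^2}2\Big(\frac1\beta+\frac1{\tau'}\Big)\,.
\]
Optimizing over $\be$, we obtain
\[
\frac{\|\bg\|^2}d\le2\Big(\frac1\beta+\frac1{\tau'}\Big)\big(h(\tau+\beta)-h(\tau)+C\delta\big)+\oP(1)\,.
\]
The Hessian bound in the direction $\beta\sqrt\tau\bxi$ gives
\[
\frac{\sqrt\tau\,\bxi^{\sT}\bg}d\le\frac{h(\tau+\beta)-h((1+\beta)^2\tau+\beta)+C\delta}\beta+\frac\beta2+\oP(1)\,.
\]
As $\delta\to0$ and then $\beta\to0$, the deterministic parts of these two bounds tend to $F$ and $-\tau F$. Moreover $\tau-2\tau^2F+\tau^2F=1-\Gamma(s)$. Expanding $\|\sqrt\tau\bxi+\tau'\bg\|^2$, we find that for small $\beta$ and smaller $\delta$, w.h.p.\ all such $\by'$ satisfy
\begin{equation}\label{eq:good}
\|\by'+\tau'\nabla\phi(\by')-\bX\|^2\le(1-\Gamma(s)+\varepsilon/2)\,d\,.
\end{equation}

Each exact answer has second moment $O(d)$, so the average of $d$ answers is within $\oP(\sqrt d)$ of its mean. For an accurate denoiser, let $\mathcal B$ be the set where $\|\widehat\eta_{\tau'}-\eta_{\tau'}\|>1$. By Markov's inequality, w.h.p.\ $\Prob_{\bxi'}(\by+\sqrt\beta\bxi'\in\mathcal B)\le e^{-ad/2}$. By the Cauchy--Schwarz inequality, the same probability at any of the $\by'$ is at most $e^{-ad/4+2\delta^2d/\beta}$. For small $\delta$, none of the $d$ queries falls in $\mathcal B$, with probability $1-o(1)$.

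Thus, w.h.p.\ over $\bX$, the prior and the oracle, the set of $\bxi$ for which \eqref{eq:good} and these last estimates hold has Gaussian measure at least $1/2$. Let $\mathcal Z$ be its $\delta\sqrt{d/\tau}$-neighborhood. By Gaussian isoperimetry, $\mathcal Z$ has measure at least $1-e^{-\delta^2d/(2\tau)}$.
\end{IEEEproof}

\subsection{The iteration}
If $m_u^\alg=0$, output zero. Otherwise choose $\lambda''<\lambda'<\lambda$ close to $\lambda$, so that $m''\triangleq m^\alg(\lambda'')$ satisfies $m''_u>0$ and $m''_um''_v\ge m_u^\alg m_v^\alg-\varepsilon/4$. If $\lambda^2\alpha_u\alpha_v>1$, require the same inequality for $\lambda'$. As the curves are strictly increasing,
\begin{equation}\label{eq:gap}
T_{\lambda'}(m)>T_{\lambda''}(m)\ge m\qquad(0<m\le m''_u)\,.
\end{equation}
Rotate $\bY$ together with an independent standard Gaussian matrix. This yields two observations $\bY'$ and $\bY^\circ$ of the form \eqref{eq:model}, with SNRs $\lambda'$ and $\lambda-\lambda'$ and independent noises $\bZ'$ and $\bZ^\circ$.

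The algorithm performs many runs on $\bY'$. Each run makes a bounded number of choices from finite lists, and all combinations of choices are tried. It suffices to exhibit one good run, whose choices may depend on $\bU$, $\bV$ and the past of the run. The matrix $\bY^\circ$ will select the output.

A run builds orthonormal vectors $\be_1,\be_2,\ldots\in\R^{n_u}$ and $\bff_1,\bff_2,\ldots\in\R^{n_v}$, one at a time. To \textit{add} a vector means to append its Gram--Schmidt normalization to the appropriate list (or any new orthonormal vector, if it is already in the span). The run then computes $\bY'^{\sT}\be_k$ or $\bY'\bff_k$. Let $\Pi_u,\Pi_v$ be the projections onto the current spans. There will be $O(\ln n)$ additions.

\textit{Initialization.} In general, draw $\lceil e^{\zeta n}\rceil$ uniform unit vectors, with $\zeta>0$ small, and add one of them. The best choice w.h.p.\ achieves $\|\Pi_u\bU\|^2\ge m_0n_u$ for some $m_0=m_0(\zeta)>0$.

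If $\lambda'^2\alpha_u\alpha_v>1$, we use \cite{BGN} instead. Above this threshold, the ratio of the two largest singular values of $\bY'$ is w.h.p.\ bounded away from one. The squared correlation between $\bU$ and the top left singular vector also has a positive limit. So $O(\ln n)$ power iterations from a random vector, carried out by successive additions, again give $\|\Pi_u\bU\|^2\ge m_0n_u$ w.h.p., for some $m_0>0$.

\textit{One step.} Suppose that $\|\Pi_v\bV\|^2\ge mn_v$ w.h.p., and fix $0<s<\lambda'\alpha_vm$. We use Gaussian conditioning as in \cite{Bolthausen}. Let $\Pi_k$ be the value of $\Pi_u$ when $\bff_k$ was added. Given the signals, the oracles and the past of the run, $(I-\Pi_k)\bZ'\bff_k$ has law $\cN(0,I-\Pi_k)$. Completing it with auxiliary noise, we write it as $(I-\Pi_k)\bg_k$. The $\bg_k$ are i.i.d.\ standard Gaussian and independent of the signals and the oracles, and $\sum_k\E\|\Pi_k\bg_k\|^2=O(\ln^2n)$.

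With $c_k=\sqrt{\lambda'/n}\,\bV^{\sT}\bff_k$, we have
\[
\mathbf b_k\triangleq(I-\Pi_k)\bY'\bff_k+c_k\Pi_k\bU=c_k\bU+\bg_k-\Pi_k\bg_k\,,
\]
and $\|c\|^2=\lambda'\|\Pi_v\bV\|^2/n\ge s$ w.h.p. Draw one more standard Gaussian vector $\bg_0$. Then
\[
\by^*\triangleq\sum_{k\ge1}\frac{c_k\mathbf b_k}{\|c\|^2}+\Big(\frac1s-\frac1{\|c\|^2}\Big)^{1/2}\bg_0=\bU+\frac1{\sqrt s}\sum_{k\ge0}\omega_k\bg_k+\oP(\sqrt n)
\]
for a random unit vector $\omega$ of dimension $O(\ln n)$.

The vector $\by^*$ has norm $O(\sqrt n)$ and lies in the span of $\bg_0$, the $\be_k$ and the $\bY'\bff_k$. The algorithm knows this space, which has dimension $O(\ln n)$. A net of the relevant ball with mesh $\delta\sqrt{n_u}/4$ has polynomial size, and can be enumerated as a set of lattice points. The good run chooses the net point $\by'$ closest to $\by^*$, and adds $\mathsf D(\by')$.

To apply Lemma~\ref{lem:stable}, take a fixed net, of small constant mesh, of the unit sphere containing $\omega$. It has polynomial size. For each of its points $\widehat\omega$, the vector $\sum_k\widehat\omega_k\bg_k$ is standard Gaussian and independent of $\mathcal Z$. By a union bound, w.h.p.\ all these vectors lie in $\mathcal Z$. The matrix with columns $\bg_k$ has operator norm at most $2\sqrt{n_u}$ w.h.p. Hence $\|\by'-\bU-\bz/\sqrt s\|\le\delta\sqrt{n_u}$ for some $\bz\in\mathcal Z$.

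The lemma now shows that, for any prescribed $\varepsilon'>0$, after the addition
\[
\|\Pi_u\bU\|^2\ge\|\bU\|^2-\|\mathsf D(\by')-\bU\|^2\ge(\Gamma_u(s)-\varepsilon')\,n_u\qquad\text{w.h.p.}
\]
The step for $\bV$ is symmetric. Two consecutive steps therefore raise a lower bound $m$ on $\|\Pi_u\bU\|^2/n_u$ to a value as close as we wish to $T_{\lambda'}(m)$. By \eqref{eq:gap}, a bounded number of steps gives, w.h.p.,
\[
\frac{\|\Pi_u\bU\|^2\,\|\Pi_v\bV\|^2}{n_un_v}\ge m_u''m_v''-\varepsilon/4\,.
\]
The matrix $(\Pi_u\bU)(\Pi_v\bV)^{\sT}$ then has error at most $1-m_u^\alg m_v^\alg+\varepsilon/2+\oP(1)$. The run ends by choosing its two factors from fine nets of polynomial size in the two spans. The good run produces a candidate $\widehat\bX_1$ with error at most $1-m_u^\alg m_v^\alg+3\varepsilon/4$ w.h.p.

\subsection{Selection of the output}
Let $N$ be the number of runs, and discard candidates of norm larger than $2\sqrt{n_un_v}$. Output the candidate $\widehat\bX$ that minimizes $\|\bY^\circ-\theta\widehat\bX\|$, where $\theta=\sqrt{(\lambda-\lambda')/n}$. Comparing with $\widehat\bX_1$ gives
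\[
\cE(\widehat\bX)\le\cE(\widehat\bX_1)+\frac{2\,\mathrm{tr}[\bZ^{\circ\sT}(\widehat\bX-\widehat\bX_1)]}{\theta\,n_un_v}\,.
\]
The candidates are independent of $\bZ^\circ$. By a Gaussian union bound, the last term is w.h.p.\ at most $C\sqrt{\ln(nN)/n}$, with $C$ depending only on $\Theta$ and $\lambda'$.

With the spectral initialization, $N$ and the cost of each run are polynomial in $n$. With the random initialization, $N=e^{\zeta n}n^{O(1)}$, and we choose $\zeta<\varepsilon$ so that $C\sqrt\zeta<\varepsilon/4$. In both cases the theorem follows. \hfill\IEEEQEDclosed

\end{document}
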